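\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Bias}{\text{Bias}_{a,t_1,t_2}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{A short proof of partial identification under factor confounding with multiple treatments and multiple outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several treatments and outcomes share unmeasured confounders, the observed dependence among them limits the size of the confounding bias. Kang et al.\ showed that, under factor confounding, the worst-case bias is identifiable and all biases are governed by one orthogonal matrix. We give a short, self-contained proof of this theorem. The bias is an inner product of an outcome vector and a treatment vector, and the Gram matrices of both families of vectors have explicit expressions in the observed covariances. In particular, the treatment Gram matrix is a difference of two precision matrices, which removes all calculations of how the latent distribution changes under rotation. We also prove the two equivalences in the theorem, which were stated without proof and one of which needs a qualification. The negative control bounds and the point identification conditions follow in a few more lines.
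\end{abstract}

\section{Introduction}

Observational studies in environmental health often record many exposures and many outcomes on the same units. A confounder that was not measured is then likely to affect several of these variables, and so to leave a trace in their correlations. This trace does not determine the causal effects, but it can bound them. Because such bounds cannot be checked against data on the confounder, it is useful to have a derivation in which the role of each assumption is easy to see.

Bounds on confounding bias go back to \citet{cornfield1959}. Modern versions write the squared bound as a product of an outcome term and a treatment term, each involving a sensitivity parameter \citep{cinelli2020,chernozhukov2022}. Factor models allow these terms to be learned from data. \citet{zheng2021,zheng2022a} identify the treatment term when there are multiple treatments, and \citet{zheng2022b} identify the outcome term when there are multiple outcomes. \citet[Theorem 2]{kang2023} identify both and show that the remaining uncertainty is described by a single orthogonal matrix. \citet[Proposition 2]{wu2025} give an analogue for panel data.

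Both of the last two papers start from the theorem of \citet{anderson1956} that factor loadings are identified up to rotation. The proof in \citet{kang2023} then follows an arbitrary rotation through the conditional mean of the confounders, their conditional covariance, and the norm that appears in the bound. It next diagonalizes the conditional covariance in order to pass the rotation through an inverse square root. It does not address the last two assertions of the theorem, which say when the bias is identifiable and when it vanishes.

In this paper we work with Gram matrices instead. The bias is $a^\top\Gamma W^\top d$ for two matrices $\Gamma$ and $W$, and we compute $\Gamma\Gamma^\top$ and $WW^\top$ from observable quantities. The main step is the one-line identity $WW^\top=\Var(T\mid U)^{-1}-\Var(T)^{-1}$. Its right side contains no loadings, so there is no rotation invariance to verify and nothing to diagonalize. The orthogonal matrix enters only at the end, because two families of vectors with the same Gram matrix differ by an isometry. We use no theorem from factor analysis and no result from the papers above.

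The individual tools are classical. The formula in Lemma \ref{lem:diag} is the one behind the estimator of \citet{iharakano1986}, and its choice of a largest invertible off-diagonal block goes back to \citet{albert1944}; see also \citet{ihara1986} for a direct proof of the Anderson--Rubin theorem. Lemma \ref{lem:gram} is a textbook fact, and Lemma 5.1 of \citet{anderson1956} is a version of it. The identity for $WW^\top$ is a case of the Woodbury formula, and is a Gaussian counterpart of the difference of second moments of Riesz representers in \citet{chernozhukov2022}. The matrices $W^\top$ and $\Gamma W^\top$ appear in \citet{wu2025}. Our contribution is the shorter route through these facts, together with proofs of the two remaining assertions.

\section{Notation and estimands}

We observe a vector $T$ of $k$ treatments and a vector $Y$ of $q$ outcomes, while a vector $U$ of $m$ confounders is unmeasured. As in \citet{kang2023}, we suppress observed covariates and intercepts, and treat conditional distributions given $T=t$ as specified for every $t$. With $Y(t)$ denoting the potential outcome, the estimands are
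\[
\text{PATE}_{a,t_1,t_2}=E[a^\top Y(t_1)-a^\top Y(t_2)],\qquad a\in\mathbb{R}^q,\quad t_1,t_2\in\mathbb{R}^k .
\]
Let $d=t_1-t_2$ and $\check g(t)=E(Y\mid T=t)$. The bias from ignoring $U$ is
\[
\Bias=a^\top[\check g(t_1)-\check g(t_2)]-\text{PATE}_{a,t_1,t_2}.
\]
A model is \emph{compatible} if it satisfies Assumptions \ref{a1}--\ref{a4} and yields the observed distribution of $(Y,T)$. A quantity is \emph{identifiable} if it has the same value in all compatible models. Norms are Euclidean, and $O(m)$ is the set of $m\times m$ orthogonal matrices.

\begin{assumption}\label{a1}
SUTVA holds, so that $Y=Y(T)$. For each $t$, $Y(t)$ is independent of $T$ given $U$. The conditional density of $T$ given $U$ is positive everywhere. Neither $T$ nor $Y$ is a cause of $U$.
\end{assumption}

\section{Partial identification under factor confounding}

\subsection{Factor models for the treatments and outcomes}

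\begin{assumption}[Treatment model]\label{a2}
$T=BU+\epsilon_T$, where $U\sim N_m(0,I)$ and $\epsilon_T\sim N_k(0,\Psi)$ are independent and $\Psi$ is diagonal.
\end{assumption}

Positivity makes $\Psi$ invertible, so $(U,T)$ is a nondegenerate Gaussian vector. Writing $S=\Var(T)=BB^\top+\Psi$, we have $U\mid T=t\sim N_m(\mu_{u|t},\Sigma)$, where
\[
\mu_{u|t}=B^\top S^{-1}t,\qquad \Sigma=I-B^\top S^{-1}B,
\]
and $\Sigma$ is positive definite. \citet{kang2023} denote $\Psi$ and $\Sigma$ by $\Sigma_{t|u}$ and $\Sigma_{u|t}$.

\begin{assumption}[Outcome model]\label{a3}
$E(Y\mid T,U)=g(T)+\Gamma\Sigma^{-1/2}U$ with $\Gamma\in\mathbb{R}^{q\times m}$, and $\Var(Y\mid T,U)=D$ is a constant diagonal matrix.
\end{assumption}

These assumptions give $E[Y(t)]=g(t)$, $\check g(t)=g(t)+\Gamma\Sigma^{-1/2}\mu_{u|t}$, and $\Var(Y\mid T)=\Gamma\Gamma^\top+D$. Let $\mu_{u|\Delta t}=\mu_{u|t_1}-\mu_{u|t_2}$ and define
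\[
W=S^{-1}B\Sigma^{-1/2},\qquad C=\Gamma W^\top .
\]
Then
\begin{equation}\label{eq:bias}
\Sigma^{-1/2}\mu_{u|\Delta t}=W^\top d,\qquad \Bias=a^\top\Gamma W^\top d=a^\top Cd,
\end{equation}
so knowing all biases is the same as knowing the matrix $C$.

A matrix with $r$ columns has the \emph{row deletion property} if, whichever row is removed, the remaining rows contain two disjoint invertible $r\times r$ submatrices.

\begin{assumption}[Factor confounding]\label{a4}
$\Gamma\Gamma^\top=\Gamma_1\Gamma_1^\top$ and $BB^\top=B_1B_1^\top$ for some $\Gamma_1\in\mathbb{R}^{q\times m_1}$ and $B_1\in\mathbb{R}^{k\times m_2}$ with the row deletion property, and $m=m_1+m_2$.
\end{assumption}

Assumptions \ref{a1}--\ref{a4} all follow from those of \citet{kang2023}. Their two counting inequalities for $q$ and $k$ will not be needed.

\subsection{Identification of the bound and the role of the rotation}

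Take any $\Gamma_1\in\mathbb{R}^{q\times m_1}$ and $B_1\in\mathbb{R}^{k\times m_2}$ with $\Gamma_1\Gamma_1^\top=\Gamma\Gamma^\top$ and $B_1B_1^\top=BB^\top$. Both have full column rank. We call
\[
\widetilde\Gamma=[\,\Gamma_1\ \ 0_{q\times m_2}\,],\qquad \widetilde B=[\,0_{k\times m_1}\ \ B_1\,]
\]
\emph{reference loadings}, and write $\widetilde\Sigma$, $\widetilde\mu_{u|\Delta t}$ and $\widetilde W$ for the quantities computed from $\widetilde B$ in place of $B$. Matrices $R\in O(m)$ are partitioned into blocks $R_{ij}$ of size $m_i\times m_j$. We say that $R$ and $R'$ are \emph{equivalent} if
\[
R'=\diag(I_{m_1},Q_2)\,R\,\diag(Q_1,I_{m_2})\quad\text{for some } Q_1\in O(m_1),\ Q_2\in O(m_2).
\]
The matrices $Q_1$ and $Q_2$ act only on the zero columns of $\widetilde B$ and $\widetilde\Gamma$.

\begin{theorem}[\citealp{kang2023}, Theorem 2]\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold.
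\begin{enumerate}
\item The matrices $K=\Gamma\Gamma^\top$, $BB^\top$ and $H=\Psi^{-1}-S^{-1}$ are identifiable, and
\[
\|a^\top\Gamma\|^2=a^\top Ka,\qquad \|\Sigma^{-1/2}\mu_{u|\Delta t}\|^2=d^\top Hd .
\]
Hence both norms are identifiable, as is the bound $\Bias^2\le (a^\top Ka)(d^\top Hd)$.
\item For any reference loadings, there is an $R\in O(m)$ such that
\begin{equation}\label{eq:rot}
\Bias=a^\top\widetilde\Gamma R\,\widetilde\Sigma^{-1/2}\widetilde\mu_{u|\Delta t}\quad\text{for all } a,t_1,t_2 .
\end{equation}
Conversely, for every $R\in O(m)$, some compatible model satisfies \eqref{eq:rot}.
\item Two matrices in $O(m)$ give the same biases in \eqref{eq:rot} if and only if they are equivalent. Hence all biases are identifiable if and only if $R$ is known up to equivalence.
\item All biases are zero if and only if $R$ is block diagonal.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Part 1 shows that reference loadings can be chosen from the observed distribution alone. The last sentence of part 3 means that prior knowledge of the form $R\in\mathcal{R}$ identifies all biases exactly when the members of $\mathcal{R}$ are mutually equivalent. In particular, knowing $R$ suffices, while the data alone do not suffice when $m_1,m_2\ge1$. The original statement omits the words ``up to equivalence'', and they cannot be dropped. For example, knowing that $R\in\{I,-I\}$ identifies every bias as zero without determining $R$.

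\section{Joint regions and additional constraints}

\subsection{The joint partial identification region}

The Gram matrices $K$ and $H$ also describe the joint region, without reference to loadings or rotations.

\begin{corollary}\label{cor:joint}
Under Assumptions \ref{a1}--\ref{a4}, a $q\times k$ matrix $C$ is the bias matrix of a compatible model if and only if
\[
G=\begin{pmatrix}K&C\\ C^\top&H\end{pmatrix}\quad\text{is positive semidefinite.}
\]
\end{corollary}

This is an application of a standard description of positive semidefinite block matrices \citep[see][Chapter 1]{bhatia2007}, and we prove it directly in Appendix \ref{app:other}. Bounds on effect sizes and negative control assumptions are linear constraints on $C$. Under any finite collection of them, the sharp region for an estimand is therefore empty or an interval whose endpoints are the values of two semidefinite programs.

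\subsection{Bounds with negative controls}

For $j=1,\dots,J$, suppose that $c_j$ treatment contrasts are known to have no effect on the outcome $b_j^\top Y$. Let the columns of $\Delta_j\in\mathbb{R}^{k\times c_j}$ be these contrasts, and let the row vector $z_j$ contain the corresponding differences in $b_j^\top\check g$. Define
\[
x=\Gamma^\top a,\qquad v_j=\Gamma^\top b_j,\qquad y=W^\top d,\qquad M_j=W^\top\Delta_j,\qquad P_j=M_jM_j^\dagger,
\]
where $\dagger$ is the Moore--Penrose inverse, so that $P_j$ is the orthogonal projection onto the column space $\mathcal{C}(M_j)$. By \eqref{eq:bias}, $\Bias=x^\top y$, and the negative control assumptions read $v_j^\top M_j=z_j$.

\begin{theorem}\label{thm:nc}
Suppose that Assumptions \ref{a1}--\ref{a4} and the negative control assumptions hold. For any $\alpha\in\mathbb{R}^J$, with $e=a-\sum_j\alpha_jb_j$,
\begin{equation}\label{eq:nc}
\Big|\Bias-\sum_j\alpha_jz_jM_j^\dagger y\Big|\le\sum_j|\alpha_j|\sqrt{b_j^\top Kb_j-\|z_jM_j^\dagger\|^2}\;\|(I-P_j)y\|+\sqrt{e^\top Ke}\;\|y\| .
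\end{equation}
The center and the half-width of this interval are identifiable.
\end{theorem}

With $b=[b_1,\dots,b_J]$, the choice $\alpha=(b^\top Kb)^{-1}b^\top Ka$ gives Theorem 5 of \citet{kang2023}, and for $J=1$ it gives their Theorem 3. The projections are the ones used there and in \citet{zheng2022a,zheng2022b}. Leaving $\alpha$ free avoids solving for $\Gamma^\top a$, and it also yields most of their Theorem 4, which we state next.

\begin{corollary}[\citealp{kang2023}, Theorem 4]\label{cor:point}
In the setting of Theorem \ref{thm:nc}, $\text{PATE}_{a,t_1,t_2}$ is identifiable in each of the following cases, where $\cJ^*\subseteq\{1,\dots,J\}$.
\begin{enumerate}
\item $x\in\operatorname{span}\{v_j:j\in\cJ^*\}$, and $v_j\in\mathcal{C}(M_j)$ for all $j\in\cJ^*$.
\item For some $j$, $x$ is a multiple of $v_j$ and $y\in\mathcal{C}(M_j)$.
\item $y\in\operatorname{span}\{v_j:j\in\cJ^*\}$, and $v_j\in\mathcal{C}(M_j)$ for all $j\in\cJ^*$.
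\end{enumerate}
\end{corollary}

Both results are proved in Appendix \ref{app:other}.

\section{Discussion}

Under factor confounding, the data determine the inner products among the outcome vectors $\Gamma^\top a$ and among the treatment vectors $W^\top d$. The biases are the inner products between the two families, and the data say nothing further about them. Each assumption has a separate role in this picture. The row deletion property is used to recover the diagonal matrices $D$ and $\Psi$. The Gaussian treatment model gives the form of $W$ and allows the confounders to be rotated without changing the observed distribution. The condition $m=m_1+m_2$ leaves room for every relative position of the two families, which is why the joint region is convex.

Two extensions would be of interest. If fewer confounders were assumed, the matrix $G$ would also have to satisfy a rank constraint, and the region would in general not be convex. We have also worked only at the population level. The formula in Lemma \ref{lem:diag} inverts an off-diagonal covariance block, so its use in estimation would need care when that block is nearly singular.

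\appendix

\section{Technical details}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:diag}
If $V-LL^\top$ is diagonal and $L$ has the row deletion property, then $V$ determines $LL^\top$.
\end{lemma}

\begin{proof}
Let $L$ have $r$ columns. For disjoint sets of indices, $V_{\cI\cJ}=L_\cI L_\cJ^\top$, so only the diagonal of $LL^\top$ is in question. Fix $i$, and choose disjoint sets $\cI,\cJ$ not containing $i$ for which $V_{\cI\cJ}$ is invertible and as large as possible. Its size is at most $r$ because $L$ has $r$ columns, and at least $r$ by row deletion. Thus $L_\cI$ and $L_\cJ$ are square and invertible, and
\[
V_{i\cJ}V_{\cI\cJ}^{-1}V_{\cI i}=L_iL_\cJ^\top(L_\cI L_\cJ^\top)^{-1}L_\cI L_i^\top=L_iL_i^\top
\]
(an empty product being zero). The left side and the choice of $\cI,\cJ$ involve only $V$.
\end{proof}

\begin{lemma}\label{lem:gram}
If $A$ and $A'$ have the same size and $AA^\top=A'A'^\top$, then $A'=AQ$ for an orthogonal $Q$.
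\end{lemma}

\begin{proof}
Since $\|u^\top A\|=\|u^\top A'\|$ for all $u$, the map $u^\top A\mapsto u^\top A'$ is a well-defined linear isometry between the row spaces. Extend it by any isometry between their orthogonal complements.
\end{proof}

\begin{proof}[Proof of part 1]
Lemma \ref{lem:diag}, applied to $\Var(Y\mid T)$ and to $S$, identifies $K$ and $BB^\top$, and hence $\Psi$ and $H$. Next, $B\Sigma=(S-BB^\top)S^{-1}B=\Psi S^{-1}B$, that is, $S^{-1}B\Sigma^{-1}=\Psi^{-1}B$. Therefore
\begin{equation}\label{eq:key}
WW^\top=(S^{-1}B\Sigma^{-1})B^\top S^{-1}=\Psi^{-1}(S-\Psi)S^{-1}=H .
\end{equation}
The remaining claims follow from \eqref{eq:bias} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of part 2]
Equation \eqref{eq:key} used only $BB^\top=S-\Psi$, so $\widetilde W\widetilde W^\top=H$ as well. Lemma \ref{lem:gram} gives $\Gamma=\widetilde\Gamma R_1$ and $W=\widetilde WR_2$ with $R_1,R_2\in O(m)$. Hence $C=\widetilde\Gamma R\widetilde W^\top$ with $R=R_1R_2^\top$, which is \eqref{eq:rot}.

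For the converse, let $Q\in O(m)$. The map $\phi_t(u)=\mu_{u|t}+\Sigma^{1/2}Q\Sigma^{-1/2}(u-\mu_{u|t})$ preserves $N_m(\mu_{u|t},\Sigma)$, the distribution of $U$ given $T=t$. Let $F(\cdot\mid t,u)$ be the distribution of $Y$ given $T=t$ and $U=u$. Keep $(U,T)$, and draw new potential outcomes from $F(\cdot\mid t,\phi_t(U))$, using randomness independent of $(U,T)$. The distribution of $(Y,T)$ is unchanged. Given $T=t$ and $U=u$, the new outcome has variance $D$ and mean
\[
\check g(t)+\Gamma Q\Sigma^{-1/2}(u-\mu_{u|t}).
\]
The new model is therefore compatible, with $\Gamma Q$ in place of $\Gamma$. Its bias matrix is $\widetilde\Gamma(R_1QR_2^\top)\widetilde W^\top$, and $R_1QR_2^\top$ ranges over all of $O(m)$.
\end{proof}

\begin{proof}[Proof of parts 3 and 4]
Since $\widetilde B=[\,0\ \ B_1\,]$, the matrix $\widetilde\Sigma$ is block diagonal. Thus $\widetilde W=[\,0\ \ W_1\,]$, where $W_1$ has full column rank $m_2$, and
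\[
\widetilde\Gamma R\widetilde W^\top=\Gamma_1R_{12}W_1^\top .
\]
Both $\Gamma_1$ and $W_1$ have left inverses, so $R$ and $R'$ give the same biases if and only if $R_{12}=R'_{12}$. Equivalent matrices have this property. Conversely, if $R_{12}=R'_{12}$, then $R_{11}R_{11}^\top=I-R_{12}R_{12}^\top=R'_{11}R_{11}'^\top$, so $R'_{11}=R_{11}Q_1$ by Lemma \ref{lem:gram}. Now $R'$ and $R\diag(Q_1,I)$ have the same first $m_1$ rows. Their remaining rows are two orthonormal bases of the same space, and so differ by some $Q_2\in O(m_2)$. This proves the first sentence of part 3. The second follows because, by part 2, every $R$ occurs in a compatible model.

Part 4 is a special case: the identity matrix gives zero bias, and the matrices equivalent to it are exactly those of the form $\diag(Q_1,Q_2)$.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:joint}, Theorem \ref{thm:nc}, and Corollary \ref{cor:point}}\label{app:other}

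\begin{proof}[Proof of Corollary \ref{cor:joint}]
In a compatible model, $G$ is the Gram matrix of the rows of $\Gamma$ and $W$. Conversely, let $G$ be positive semidefinite. Its quadratic form vanishes on $\ker K\times\ker H$, so its kernel contains this space and $\operatorname{rank}G\le m_1+m_2=m$. Hence there are matrices $A,A'$ with $m$ columns such that $AA^\top=K$, $A'A'^\top=H$ and $AA'^\top=C$. Lemma \ref{lem:gram} gives $C=\widetilde\Gamma R\widetilde W^\top$ for some $R\in O(m)$, and part 2 of Theorem \ref{thm:main} supplies the model.
\end{proof}

Multiplying $\Gamma$ and $W$ on the right by the same orthogonal matrix changes neither the terms of \eqref{eq:nc} nor the conditions of Corollary \ref{cor:point}. By the proof of part 2 above, we may therefore take $W=\widetilde W$ and $\Gamma=\widetilde\Gamma R$ in every compatible model. Then $y$, $M_j$ and $P_j$ are the same in all of them.

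\begin{proof}[Proof of Theorem \ref{thm:nc}]
The negative controls give $v_j^\top P_j=z_jM_j^\dagger$. Since $x=\sum_j\alpha_jv_j+\Gamma^\top e$,
\[
x^\top y-\sum_j\alpha_jz_jM_j^\dagger y=\sum_j\alpha_j[(I-P_j)v_j]^\top(I-P_j)y+e^\top\Gamma y .
\]
Apply the Cauchy--Schwarz inequality to each term, using $\|(I-P_j)v_j\|^2=b_j^\top Kb_j-\|z_jM_j^\dagger\|^2$ and $\|\Gamma^\top e\|^2=e^\top Ke$. Neither the center nor the half-width involves $R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
In cases 1 and 2, choose $\alpha$, supported on the stated indices, so that $x=\sum_j\alpha_jv_j$. Then $e^\top Ke=0$, and for each index in the support, $(I-P_j)v_j=0$ or $(I-P_j)y=0$. The identifiable interval \eqref{eq:nc} is therefore a single point.

In case 3, write $y=\sum_{j\in\cJ^*}w_jv_j$, and let primes refer to another compatible model satisfying the negative control assumptions. For $j\in\cJ^*$ we have $P_jv_j'=P_jv_j=v_j$ and $\|v_j'\|=\|v_j\|$, so $v_j'=v_j$. The bias in that model is $x'^\top y=\sum_jw_j\,x'^\top v_j'=\sum_jw_j\,a^\top Kb_j=x^\top y$.
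\end{proof}

\end{document}
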